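# Self-normalized analysis of a break in a linear trend: testing and estimation without trimming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Zhao and Shao (2020) developed a self-normalized (SN) test for a change-point in the linear trend of a time series. Their theory requires every subsample in the self-normalizer to contain a fixed fraction of the data, and it gives no rate for the change-point estimator. We remove this restriction and supply the rate, under the same assumption on the errors. If the shortest subsample has length $d=o(n)$, possibly $d=2$, then $\log(n/d)$ times their statistic has an explicit pivotal limit, determined by the exceptional dates at which the self-normalizer is smallest. The local power equals that of the corresponding test with known long-run variance. The number of candidate dates excluded at each end may diverge arbitrarily slowly but must diverge, and a weighted version of the test needs no trimming at all. For $d=2$, SN estimation locates a jump with error $O_p(1)$ and a kink with error $O_p(n^{2/3}\log^{1/3}n)$. The first rate is minimax, and the second is minimax up to the logarithm.

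## 1. Introduction

Growth curves, such as cumulative infection counts on the log scale, are often described by a straight line whose intercept and slope change at an unknown date. One then asks whether a change has occurred, and when. Under serial dependence, classical tests need an estimate of the long-run variance (LRV), and hence a bandwidth. Self-normalization (Shao, 2010; Shao and Zhang, 2010) replaces that estimate by a sum of squared contrasts between subsample estimates.

Jiang, Zhao and Shao (2020), henceforth JZS, brought this idea to the model
$$Y_t=F(t/n)^\top\boldsymbol\beta_t+u_t,\qquad F(s)=(1,s)^\top,\qquad t=1,\dots,n,\tag{1.1}$$
where $\boldsymbol\beta_t$ is piecewise constant and $\{u_t\}$ is stationary. Their main theorem states that an SN statistic has a pivotal null limit and detects changes of larger order than $n^{-1/2}$. It involves two fixed positive constants. Candidate dates must be at least $\epsilon n$ from the ends of the sample, and each subsample must have length at least $\delta n$. JZS describe the second restriction as a technical condition. It matters in practice: at $\epsilon=0.1$, their 5% critical value rises from 19.3 to 76.2 as $\delta$ goes from 0.01 to 0.04. They also prove consistency of the estimated break fraction and leave its rate open.

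Fixed trimming fractions likewise appear in the SN regression theory of Zhou and Shao (2013) and Rho and Shao (2015), and in the quantile trend model of Jiang, Zhao and Shao (2022). We know of no limit theorem for an SN trend-break test with vanishing trimming. For piecewise stationary series, Zhao, Jiang and Shao (2022) bound the error of the SN estimator by $O_p(\sqrt n)$ for a fixed change, and recommend a separate refinement step to improve it. Faster rates are known for least squares and related methods (Perron and Zhu, 2005; Baranowski, Chen and Fryzlewicz, 2019; Yu, Chatterjee and Xu, 2022).

In this paper we study the statistic of JZS when the local trimming vanishes or is absent. The continuous mapping argument then fails, because the self-normalizer diverges logarithmically. Nor can the rescaled self-normalizer be replaced by its pointwise limit. At rare dates, one of its components is only one third of its usual size, and those dates determine the maximum of the statistic. We prove that the factor one third is the same for every error process allowed by JZS, so the limit remains pivotal. We then bound the estimation error at every level of trimming. For a fixed jump, the bound falls from $O_p(\sqrt n)$ to $O_p(1)$ as the trimming is removed, with no refinement step.

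## 2. Methodology

Section 2.1 gives the limit theory for the test. Section 2.2 treats the location of the change.

### 2.1. Testing for a single change-point

Under $H_0$, the vector $\boldsymbol\beta_t$ is constant. Under $H_a$, it equals $\boldsymbol\beta^{(1)}$ for $t\le\tau$ and $\boldsymbol\beta^{(2)}$ for $t>\tau$, with $\mathbf b=(b_0,b_1)^\top=\boldsymbol\beta^{(2)}-\boldsymbol\beta^{(1)}\ne0$. Both $\tau$ and $\mathbf b$ may depend on $n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $x^{\otimes2}=xx^\top$. The assumption on the errors is that of JZS.

**Assumption 2.1.** *The sequence $\{u_t\}$ is strictly stationary, with mean zero, finite fourth moment and LRV $\Gamma^2\in(0,\infty)$. For some i.i.d. sequence $\{e_t\}$ with mean zero and variance one, either*

*(i) $u_t=\sum_{j\ge0}c_je_{t-j}$ with $\sum_j j|c_j|<\infty$; or*

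*(ii) $u_t=G(e_t,e_{t-1},\dots)$, and replacing $e_0$ by an independent copy changes $u_j$ by $O(\chi^j)$ in $L^4$, for some $\chi\in(0,1)$.*

Let $\widehat{\boldsymbol\beta}_{s,t}$ be the least squares estimator based on $Y_s,\dots,Y_t$, and put
$$x(p,i,q)=\frac{(i-p)(q-i)}{n(q-p)}\big(\widehat{\boldsymbol\beta}_{p+1,i}-\widehat{\boldsymbol\beta}_{i+1,q}\big).$$
Let $d=d_n$ and $h=h_n$ be integers with $2\le d\le h/2$ and $\limsup h/n<1/2$. The contrast and the self-normalizer are
$$D_n(k)=\sqrt n\,x(0,k,n),\qquad V_n(k)=\sum_{i=d}^{k-d}x(0,i,k)^{\otimes2}+\sum_{i=k+d}^{n-d}x(k,i,n)^{\otimes2}.$$
Set $T_n(k)=D_n(k)^\top V_n(k)^{-1}D_n(k)$, with value $\infty$ if $V_n(k)$ is singular, and
$$G_n=\max_{h\le k\le n-h}T_n(k),\qquad G_n^\circ=\max_{2d\le k\le n-2d}\Big\{\frac{k(n-k)}{n^2}\Big\}^2T_n(k).\tag{2.1}$$
For $h=\lfloor\epsilon n\rfloor$ and $d=\lfloor\delta n\rfloor+2$, $G_n$ is exactly the statistic of JZS. The choice $d=2$ uses every subsample on which a line can be fitted. With that choice, $G_n^\circ$ involves no trimming constant and no bandwidth.

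To state the limits, write $\ell=\log(n/d)$, $v_s=(-s,1)^\top$ and
$$M(\eta)=12\,v_0^{\otimes2}+8\,v_\eta^{\otimes2}+12\,v_1^{\otimes2}.\tag{2.2}$$
Let $B$ be a standard Brownian motion and $Q(r)=\int_0^rF(s)^{\otimes2}ds$. Given $\kappa\in(0,1)$ and $\bar{\mathbf b}\in\mathbb R^2$, define
$$B_F(r)=\int_0^rF\,dB+\{Q(r\vee\kappa)-Q(\kappa)\}\bar{\mathbf b},$$
$$D(\eta)=\eta(1-\eta)\big\{Q(\eta)^{-1}B_F(\eta)-[Q(1)-Q(\eta)]^{-1}[B_F(1)-B_F(\eta)]\big\}.$$

**Theorem 2.1.** *Let Assumption 2.1 hold and let $d/n\to0$.*

*(i) Suppose that $H_0$ holds and put $\bar{\mathbf b}=0$, or that $H_a$ holds with $\tau/n\to\kappa\in(0,1)$ and $\sqrt n\,\mathbf b/\Gamma\to\bar{\mathbf b}$. If $h/n\to\epsilon\in(0,1/2)$, then*
$$\ell\,G_n\overset{\mathcal D}{\longrightarrow}\sup_{\epsilon\le\eta\le1-\epsilon}D(\eta)^\top M(\eta)^{-1}D(\eta).\tag{2.3}$$
*Moreover,*
$$\ell\,G_n^\circ\overset{\mathcal D}{\longrightarrow}\sup_{0<\eta<1}\eta^2(1-\eta)^2D(\eta)^\top M(\eta)^{-1}D(\eta).\tag{2.4}$$
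*Both left-hand sides change by $o_p(1)$ if $V_n(k)$ is replaced by $\ell\,\Gamma^2M(k/n)$.*

*(ii) Under $H_0$, if $h\to\infty$ and $h/n\to0$, then, with independent standard Brownian motions $B_1$ and $B_2$,*
$$\frac hn\Big\{\log\frac nd+\frac23\log\frac hd\Big\}G_n\overset{\mathcal D}{\longrightarrow}\max_{i=1,2}\ \sup_{0<t\le1}\frac{B_i(t)^2}{t^{2/3}}.\tag{2.5}$$

*(iii) Under $H_a$, let $\tau/n\to\kappa\in(0,1)$. If $n|\mathbf b|^2\to\infty$, then $\ell G_n^\circ\to\infty$ in probability. If $h\le\tau\le n-h$ and $h|\mathbf b|^2\to\infty$, then $(h/n)\ell G_n\to\infty$ in probability.*

Thus both conclusions of the JZS theorem extend to $\delta=0$ after rescaling. The last statement in (i) adds that the local power is that of the corresponding test with known $\Gamma$.

The coefficient 8 in (2.2) deserves comment. At a fixed fraction $\eta$, the matrix $V_n(\lfloor n\eta\rfloor)/(\ell\Gamma^2)$ converges to (2.2) with 24 in place of 8. This is a logarithmic law of large numbers, of the kind used for LRV estimation by Peligrad and Shao (1994), but it is not uniform in $\eta$. Informally, the coefficient drops to $24\theta$ with probability about $(n/d)^{-3(1-\theta)^2/(4\theta)}$. There are about $n/d$ distinguishable dates, and the exponent equals one at $\theta=1/3$.

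Lemma A.4 proves that the minimum is indeed 8. The exceptional dates resemble the thin points of Dembo, Peres, Rosen and Zeitouni (2000), and we use the multiscale second moment method described by Kistler (2015). The exponent comes from the known large deviations of a squared Ornstein–Uhlenbeck process (Bryc and Dembo, 1997).

Convergence on a logarithmic scale is slow. It is therefore preferable to simulate critical values from i.i.d. $N(0,1)$ data with the actual $(n,h,d)$, as JZS do for their segmentation threshold. The next result says exactly when this is valid.

**Corollary 2.1.** *Let $d/n\to0$ and $\alpha\in(0,1)$. If $h\to\infty$, the test comparing $G_n$ with its $(1-\alpha)$ quantile under i.i.d. Gaussian errors has null rejection probability tending to $\alpha$, for every process satisfying Assumption 2.1. The same holds for $G_n^\circ$. If $h\not\to\infty$, no sequence of critical values for $G_n$ has this property.*

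These results are asymptotic. We do not claim that $d=2$ gives the most accurate size in a short, strongly dependent series.

### 2.2. Single change-point estimation

We consider the estimator of JZS, and a companion that minimizes the slope entry of the self-normalizer:
$$\widehat\tau=\arg\max_{h\le k\le n-h}T_n(k),\qquad\widetilde\tau=\arg\min_{h\le k\le n-h}[V_n(k)]_{22}.$$
Ties may be broken arbitrarily. Let $g(t)=F(t/n)^\top\mathbf b$ be the gap between the two lines. For a date $k\neq\tau$, put $j=|k-\tau|$ and let $\bar g$ be the average of $g(t)$ over the misclassified times $k\wedge\tau<t\le k\vee\tau$. Define
$$I(k)=\frac{j^2\bar g^2}{j+d}+\frac{j^2(j^2-1)^2b_1^2}{n^2(j+d)^3},\qquad I(\tau)=0.\tag{2.6}$$

**Theorem 2.2.** *Let Assumption 2.1 and $H_a$ hold. Suppose that $h/n\to\epsilon\in(0,1/2)$, $\tau/n\to\kappa\in(\epsilon,1-\epsilon)$, $d/n\to\delta\in[0,\epsilon/2)$ and $n|\mathbf b|^2/\ell\to\infty$. Then both estimators $\check\tau\in\{\widehat\tau,\widetilde\tau\}$ satisfy*
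$$|\check\tau-\tau|=O_p\big(1+n\{\ell/(n|\mathbf b|^2)\}^{1/6}\big).\tag{2.7}$$
*The bound*
$$\frac{I(\check\tau)}{\log(2+|\check\tau-\tau|/d)}=O_p(1)\tag{2.8}$$
*always holds for $\widetilde\tau$. It holds for $\widehat\tau$ if $\delta>0$, or if*
$$\liminf_{n\to\infty}\,|(1-2\kappa)b_0+(1-\kappa)b_1|\,/\,|\mathbf b|>0.\tag{2.9}$$

Condition (2.9) excludes one direction of $\mathbf b$. It holds for every kink. For a pure level shift it fails only at $\kappa=1/2$, where $\widetilde\tau$ can be used.

For fixed $\mathbf b$ and $\tau=\lfloor\kappa n\rfloor$, a jump gives $I(k)\gtrsim j^2/(j+d)$ when $j=o(n)$, and a kink gives $I(k)\gtrsim j^4/\{n^2(j+d)\}$ when $j\ge2$. Solving (2.8) separately for $j\le d$ and $j>d$ yields Table 2.1. Its last column supplies the rate left open by JZS.

**Table 2.1.** Upper bounds, in probability, on the order of $|\check\tau-\tau|$.

| Change | $d=2$ | General $d$ | $d\asymp n$ |
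|---|---|---|---|
| Jump, $b_0+\kappa b_1\ne0$ | $1$ | $d^{1/2}$ | $n^{1/2}$ |
| Kink, $b_0+\kappa b_1=0$ | $n^{2/3}\log^{1/3}n$ | $n^{1/2}d^{1/4}+n^{2/3}\log^{1/3}(2+n^{2/3}/d)$ | $n^{3/4}$ |

For $d=2$, $I(k)$ has the same order as $\sum g(t)^2$ over the misclassified times. With i.i.d. Gaussian errors, this sum is $2\Gamma^2$ times the Kullback–Leibler divergence between breaks at $\tau$ and at $k$. Two dates with bounded divergence cannot be distinguished consistently, so (2.8) is minimax optimal up to the logarithm, and exactly so for a fixed jump. Here continuity of the trend is not assumed known; see Chen (2021) for this distinction. In particular, for $d=2$, (2.8) gives
$$|\check\tau-\tau|=O_p\Big(1+\min\Big\{\frac{\log n}{g(\tau)^2},\ n^{2/3}\Big(\frac{\log n}{b_1^2}\Big)^{1/3}\Big\}\Big).$$
This is the rate that Yu, Chatterjee and Xu (2022) obtain by penalized least squares under independent sub-Gaussian noise. We do not determine whether the logarithm is necessary for the SN estimators.

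## Appendix A. Proofs

The main results are proved first, followed by the five lemmas they use. Constants $c,C>0$ do not depend on $n,d,h,k$. The relation $\succeq$ is the positive semidefinite order. By rescaling, we take $\Gamma=1$. Adding a line to the data leaves every $x(p,i,q)$ unchanged.

For an integer interval $(p,q]$, let $\omega(p,q]$ be the largest value of $|\sum u_t|$ over its subintervals. If $m=q-p\ge2$, put
$$N(p,q]=\sum_{p<t\le q}\Big(t-\frac{p+q+1}2\Big)u_t,\qquad\xi(p,q]=\frac{12N(p,q]}{m^2-1}.$$
With $\iota=(1,0)^\top$, least squares applied to the errors gives
$$\phi(p,q]:=\frac mn\widehat{\boldsymbol\beta}_{p+1,q}=\xi(p,q]\,v_{(p+q+1)/(2n)}+\frac\iota n\sum_{p<t\le q}u_t,\tag{A.1}$$
$$x(p,i,q)=\frac{q-i}{q-p}\phi(p,i]-\frac{i-p}{q-p}\phi(i,q].\tag{A.2}$$
We also apply these definitions to sequences other than $u$, and say so when we do. Define
$$W_k(H)=\sum_{d\le m<H}\{\xi(k-m,k]^2+\xi(k,k+m]^2\},\qquad\Xi(s)=\frac{12}{s^2}\int_0^s\Big(y-\frac s2\Big)dB(y).$$
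The last integral has covariance $(s\wedge s')^3/12$. Hence $\Xi(s)=\sqrt{12}\,s^{-2}\widetilde B(s^3)$ for a standard Brownian motion $\widetilde B$.

We record some consequences of Assumption 2.1. Let
$$\Delta_{t,j}=\mathbb E(u_t\mid e_{t-j},\dots,e_t)-\mathbb E(u_t\mid e_{t-j+1},\dots,e_t).$$
In case (i), $\Delta_{t,j}=c_je_{t-j}$, and $\|e_0\|_4<\infty$ by Jensen's inequality. In case (ii), $\|\Delta_{t,j}\|_4\le C\chi^j$. So for any interval $J$, the variables $u_t^J=\mathbb E(u_t\mid e_s,\ s\in J)$ satisfy
$$\sum_{t\in J}\|u_t-u_t^J\|_4\le\sum_jj\|\Delta_{0,j}\|_4\le C.\tag{A.3}$$
With $\mathcal F_t=\sigma(e_s,s\le t)$, we also have $\sum_j\|\mathbb E(u_j|\mathcal F_0)-\mathbb E(u_j|\mathcal F_{-1})\|_4<\infty$. This condition implies the invariance principle and the maximal inequality
$$\|\omega(p,q]\|_4\le C(q-p)^{1/2};\tag{A.4}$$
see Wu (2007, Theorem 1 and the discussion after it). Finally, the autocovariances and fourth cumulants of $u$ are absolutely summable. This is immediate in case (i). In case (ii), splitting the time indices at their largest gap and truncating $\sum_j\Delta_{t,j}$ at that gap gives geometric decay.

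**Proof of Theorem 2.1.** Assume first $H_0$. Put $k^*=k\wedge(n-k)$, $w_k=W_k(k^*/2)/\ell$ and
$$f_n(k,w)=\frac hnD_n(k)^\top\{12v_0^{\otimes2}+wv_{k/n}^{\otimes2}+12v_1^{\otimes2}\}^{-1}D_n(k),\qquad w\ge0.$$
By Lemma A.3, uniformly in $2d\le k\le n-2d$,
$$\frac hn\ell\,T_n(k)=\{1+o_p(1)\}f_n(k,w_k),\qquad f_n(k,w)\le C\frac hn|D_n(k)|^2.\tag{A.5}$$

Let $h\to\infty$, fix $A>1$, and let $\mathcal K=[h,Ah\wedge(n-h)]$. Lemma A.1(i) and (A.4) give $W_k(k^*/2)=W_k(h)+O_p(1)$ uniformly on $\mathcal K$. On any subinterval of $\mathcal K$ with length proportional to $h$, it follows that
$$\min_kw_k=w^*+o_p(1),\qquad w^*=8\log(h/d)/\ell\in[0,8].$$
Indeed, Lemma A.4 applies along subsequences with $h/d\to\infty$, and Lemma A.2 along those with $h/d$ bounded.

In both regimes below, $(h/n)^{1/2}D_n(k)$, viewed as a function of $k/h$ on $\mathcal K$, converges weakly to a continuous process. Consequently
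$$\max_{k\in\mathcal K}f_n(k,w_k)=\max_{k\in\mathcal K}f_n(k,w^*)+o_p(1).\tag{A.6}$$
The inequality "$\le$" holds because $f_n$ decreases in $w$. For "$\ge$", divide $\mathcal K$ into a fixed number of equal parts, evaluate $f_n(k,w_k)$ at the minimizer of $w_k$ in each part, and let the number of parts grow.

(i) The invariance principle gives $D_n(\lfloor n\eta\rfloor)\Rightarrow D(\eta)$ on compact subintervals of $(0,1)$. Also $w^*\to8$. Taking $A>1/\epsilon$ in (A.6) proves (2.3) and the replacement statement.

The same argument applies to the weighted statistic restricted to $k^*\ge\epsilon n$, for any small $\epsilon>0$. For $k\le\epsilon n$, (A.2) and Lemma A.1(i) give
$$(k/n)|D_n(k)|\le Cn^{-1/2}\{\omega(0,\lfloor\epsilon n\rfloor]+\epsilon\,\omega(0,n]\}.$$
The right side has $L^2$ norm at most $C\sqrt\epsilon$, and the other end is symmetric. Using (A.5) and letting $\epsilon\downarrow0$ proves the claims for $G_n^\circ$.

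Under a local alternative, the data are $u_t$ plus a signal of size $O(n^{-1/2})$, after a line is subtracted. By Lemma A.1(i), the signal changes each $x(p,i,q)$ by $O(n^{-1/2})$. It therefore changes $(a^\top V_n(k)a)^{1/2}$ by $O(1)$, uniformly over $k$ and unit vectors $a$. Hence Lemma A.3 remains true, with $W_k$ computed from the errors. The limit of $D_n$ acquires the stated drift, and the last displayed bound changes by $O(\epsilon)$. The rest of the argument is unchanged.

(ii) By Lemma A.1(ii), uniformly in $k\le n/2$,
$$(h/n)^{1/2}D_n(k)=\sqrt h\,\xi(0,k]\,v_0+o_p(1).\tag{A.7}$$
On $[1,A]$ we have $\sqrt h\,\xi(0,\lfloor hs\rfloor]\Rightarrow\Xi(s)$. Summing (A.4) over dyadic ranges gives $\mathbb E\max_{k\ge Ah}h\,\xi(0,k]^2\le C/A$. By (A.5), the dates $Ah\le k\le n/2$ are thus negligible as $A\to\infty$.

On $\mathcal K$ we have $v_{k/n}\to v_0$, and
$$v_0^\top\{(12+w)v_0^{\otimes2}+12v_1^{\otimes2}\}^{-1}v_0=1/(12+w).$$
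By (A.6), the statistic in (2.5), restricted to $k\le n/2$, converges to
$$\sup_{s\ge1}\Xi(s)^2/12=\sup_{s\ge1}\widetilde B(s^3)^2/s^4.$$
Time inversion with $t=s^{-3}$ turns this into $\sup_{0<t\le1}B_1(t)^2/t^{2/3}$. The right half of the sample is symmetric. The two limits are independent, by (A.3) applied to the first and the last $\lceil Ah\rceil$ observations.

(iii) The matrix $V_n(\tau)$ contains no signal, so Lemmas A.1(ii) and A.2 give $\operatorname{tr}V_n(\tau)=O_p(\ell)$. Also
$$D_n(\tau)=-\sqrt n\,\frac\tau n\Big(1-\frac\tau n\Big)\mathbf b+O_p(1).\tag{A.8}$$
Both claims follow from $T_n(\tau)\ge|D_n(\tau)|^2/\operatorname{tr}V_n(\tau)$. ∎

**Proof of Corollary 2.1.** Each null limit is the squared supremum norm of a nonzero centred Gaussian process with continuous paths on a compact set. Such a variable has a continuous distribution (Tsirelson, 1975). Passing to subsequences on which $h/n$ converges proves the first two claims.

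If $h\not\to\infty$, pass to a subsequence on which $h$ and $d$ are constant. Relations (A.5) and (A.7) and the dyadic bound still hold. Restoring $\Gamma$, they give
$$\ell G_n/n=O_p(1),\qquad\ell\,T_n(h)/n\to\xi(0,h]^2/(12\Gamma^2)\quad\text{in probability}.$$
Critical values that give limiting size $\alpha$ for white noise are therefore $O(n/\ell)$. Now take Gaussian errors $u_t=e_t-\rho e_{t-1}$. Then $\Gamma=1-\rho$, while $\operatorname{Var}\xi(0,h]\ge36/(h+1)^2$. For $\rho$ close to one, the rejection probability is eventually close to one. ∎

**Proof of Theorem 2.2.** We treat $k<\tau$. Dates $k>\tau$ are handled by the mirror image of each estimate.

Subtract the second line, so that $Y_t=u_t-g(t)1(t\le\tau)$. Let $x_i(k)$ denote $x(0,i,k)$ for $i<k$ and $x(k,i,n)$ for $i>k$, computed from the errors. Let $y_i$ be the same contrast computed from the signal. Then
$$V_n(k)=\sum_i\{x_i(k)+y_i\}^{\otimes2},\qquad V_n(\tau)=\sum_ix_i(\tau)^{\otimes2}.$$
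Put
$$A_0=j\bar g,\qquad A_1=\sum_{k<t\le\tau}(t-k-\tfrac12)g(t)=\frac{jA_0}2+\frac{j(j^2-1)b_1}{12n},\qquad\mu=j+d.$$
Then $I:=I(k)\asymp A_0^2/\mu+A_1^2/\mu^3$. We have $y_i=0$ for $i<k$. For $i\ge\tau$, (A.1) gives
$$y_i=-\frac{n-i}{n-k}\Big\{\psi_{i-k}\,v_{(k+i+1)/(2n)}+\frac{A_0}n\iota\Big\},\qquad\psi_m=\frac{12A_1-6mA_0}{m^2-1}.\tag{A.9}$$

*Step 1: long subsamples.* Let $w=(w_0,w_1)=(A_0/n,A_1/n^2)$ and $I_*(k)=n|w|^2$. For large $n$, the indices with $\kappa+\epsilon/2\le i/n\le1-\epsilon/2$ all occur in $V_n(k)$. Over these indices, $\sum|x_i(k)|^2=O_p(1)$ uniformly in $k$.

For a unit vector $a$, write $a_0=a^\top\iota$, $a_1=a^\top v_{k/n}$ and $s=(i-k)/n$. Up to $O(|w|/n)$, the inner product of $a$ with the braces in (A.9) is
$$4a_0w_0-6(a_0w_1+a_1w_0)/s+12a_1w_1/s^2.$$
A product of two nonzero linear polynomials is nonzero. By compactness, the three coefficients above therefore have norm at least $c|w|$. The functions $1,s^{-1},s^{-2}$ are uniformly linearly independent on intervals of a fixed length in $[\epsilon/3,1]$. Thus $\sum(a^\top y_i)^2\ge cI_*(k)$, and
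$$\lambda_{\min}\{V_n(k)\}^{1/2}\ge cI_*(k)^{1/2}-O_p(1)\quad\text{uniformly in }k.\tag{A.10}$$

As before, $\operatorname{tr}V_n(\tau)=O_p(\ell)$, so $\lambda_{\min}\{V_n(\widetilde\tau)\}=O_p(\ell)$. The same bound holds at $\widehat\tau$. To see this, use (A.8), the bound $\max_{h\le k\le n-h}|D_n(k)|=O_p(\sqrt n|\mathbf b|)$, and
$$\frac{|D_n(\widehat\tau)|^2}{\lambda_{\min}\{V_n(\widehat\tau)\}}\ge T_n(\widehat\tau)\ge T_n(\tau)\ge\frac{|D_n(\tau)|^2}{\operatorname{tr}V_n(\tau)}.$$
By (A.10), $I_*(\check\tau)=O_p(\ell)$ for both estimators. For $j\ge2$,
$$I_*(k)\asymp j^2\bar g^2/n+j^6b_1^2/n^5\ge c\,n|\mathbf b|^2(j/n)^6,$$
which proves (2.7). If $\delta>0$, then $I\asymp I_*$ and $\ell=O(1)$, so (2.8) follows as well.

From now on let $\delta=0$. By (2.7), we may restrict attention to dates with $\mu\le\eta_nn$, for a deterministic $\eta_n\to0$. All remainders below are uniform over these dates.

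*Step 2: comparison of $V_n(k)$ and $V_n(\tau)$.* There is a random variable $Z\ge1$, with $Z=O_p(1)$, such that for all $m\ge d$,
$$\omega(\tau-m,\tau+m]^2\le Z^2m\log(1+m/d),\qquad W_\tau(m)\le Z^2\log(1+m/d),$$
and such that $\omega(0,n]+\sum_{0<i<n}\varepsilon_i\le Z\sqrt n$, where $\varepsilon_i=\omega(0,i]/i+\omega(i,n]/(n-i)$. The first bound follows from (A.4) and a union bound over $m=2^ld$. The second follows from Lemma A.2 and Chebyshev's inequality at $m=2^{2^l}d$. The third follows by taking expectations.

Let $\Lambda=\log(1+\mu/d)=\log(2+j/d)$, and consider dates with
$$\gamma:=Z(\Lambda/I)^{1/2}\le1.$$
Let $\mathcal O$ be the set of $i\in[d,n-d]$ with $m:=|i-\tau|\ge2\mu$. These indices occur in both self-normalizers. Since $\log(1+m/d)/m$ decreases in $m$, Lemma A.1(iii) and (A.9) give, on $\mathcal O$,
$$|x_i(k)-x_i(\tau)|\le CZ\sqrt{\mu\Lambda}/m,\qquad|y_i|\le C\sqrt{\mu I}/m.$$
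So $z_i:=x_i(k)+y_i-x_i(\tau)$ satisfies $|z_i|\le C\sqrt{\mu I}/m$. By (A.2),
$$|x_i(\tau)|\le C\omega(\tau-m,\tau+m]/m+Cm\varepsilon_i/n.$$
Using $\log(1+m/d)\le\Lambda+\log(m/\mu)$, we obtain $\sum_{\mathcal O}|x_i(\tau)|/m\le CZ\sqrt{\Lambda/\mu}$. Hence
$$\sum_{i\in\mathcal O}|x_i(\tau)||z_i|\le C\gamma I.$$
By Lemma A.1(ii), the terms of $V_n(\tau)$ outside $\mathcal O$ have total trace at most $CW_\tau(2\mu)+CZ^2\le C\gamma^2I$.

Now let $\mathcal B=\{i:3\mu<i-k\le6\mu\}\subset\mathcal O$. Directly from (A.9),
$$\sigma^2:=\sum_{i\in\mathcal B}\psi_{i-k}^2\asymp\mu^{-4}\sum_{3\mu<m\le6\mu}(2A_1-mA_0)^2\asymp I.$$
On $\mathcal B$, both $z_i$ and $x_i(k)+y_i$ equal $-\psi_{i-k}v_\kappa$ up to an error of at most $\{C\gamma+o(1)\}\sqrt{I/\mu}$. For either array, the sum of outer products over $\mathcal B$ is therefore
$$\sigma^2\{v_\kappa^{\otimes2}+O(\gamma)+o(1)\}.\tag{A.11}$$
Expanding $V_n(k)\succeq\sum_{\mathcal O}\{x_i(\tau)+z_i\}^{\otimes2}$ and collecting these estimates gives
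$$V_n(k)\succeq V_n(\tau)+\sigma^2\big[v_\kappa^{\otimes2}-\{C\gamma+o(1)\}\mathrm{Id}\big].\tag{A.12}$$
The $(2,2)$ entry of $v_\kappa^{\otimes2}$ is one. So for a small constant $\gamma_0$ and large $n$, no date with $\gamma\le\gamma_0$ can be $\widetilde\tau$. This proves (2.8) for $\widetilde\tau$.

*Step 3: the estimator $\widehat\tau$.* By Step 1, we may also assume $I_*(k)\le\ell^2$. Lemmas A.2 and A.3 give
$$V_n(\tau)/\ell\to\overline M:=12v_0^{\otimes2}+24v_\kappa^{\otimes2}+12v_1^{\otimes2}\quad\text{in probability}.$$
With $\nu=\min(\sigma^2/\ell,1)$, we claim that
$$V_n(k)/\ell\succeq V_n(\tau)/\ell+\nu\big[v_\kappa^{\otimes2}-\{C\gamma+o_p(1)\}\mathrm{Id}\big].\tag{A.13}$$
If $\sigma^2\le25\ell$, this follows from (A.12). Otherwise, keep in $V_n(k)$ only the indices within $n/\ell$ of either end of the sample, together with $\mathcal B$ weighted by $25\ell/\sigma^2$. On the end indices, $\sum|y_i|^2\le CI_*(k)/\ell^3\to0$ by (A.9). By Lemmas A.1(ii) and A.2, these indices contribute $12\ell(v_0^{\otimes2}+v_1^{\otimes2})+o_p(\ell)$. Adding the weighted sum (A.11) proves (A.13).

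Next, Lemma A.1(i) and (iii), applied to $Y$, and (A.8) show that with probability tending to one,
$$\frac{|D_n(k)-D_n(\tau)|}{|D_n(\tau)|}\le C\Big\{\frac\mu n+Z\sqrt{\frac{\mu\Lambda}{n\ell}}\Big\}.$$
The right side is $o_p(1)$. Since $\mu/n\le\Lambda/\ell$, it is also at most $CZ\Lambda/\ell\le C\gamma\sigma^2/\ell$. It is thus at most $\nu\{C\gamma+o_p(1)\}$.

Write $a=D_n(\tau)/|D_n(\tau)|$ and $P=V_n(\tau)/\ell$. The map $(a,P)\mapsto a^\top P^{-1}a$ is decreasing in $P$ and locally Lipschitz. Together with the Sherman–Morrison formula, this gives
$$\frac{\ell\{T_n(k)-T_n(\tau)\}}{|D_n(\tau)|^2}\le-\frac{\nu(a^\top P^{-1}v_\kappa)^2}{1+\nu v_\kappa^\top P^{-1}v_\kappa}+\nu\{C\gamma+o_p(1)\}$$
for small $\gamma$. Here $a=-\mathbf b/|\mathbf b|+o_p(1)$, and $\overline M^{-1}v_\kappa$ is a positive multiple of $(1-2\kappa,1-\kappa)^\top$. Under (2.9), with probability tending to one, the right side is negative for all dates with $\gamma$ below a fixed constant. This proves (2.8) for $\widehat\tau$. ∎

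**Lemma A.1.** *The following hold for any real sequence, for intervals in $(0,n]$, whenever the fitted subsamples have length at least two.*

*(i) $|\xi(p,q]|+|\phi(p,q]|\le C\omega(p,q]/(q-p)$.*

*(ii) Up to an error of at most $C\omega(p,q]/(q-p)$, the vector $x(p,i,q)$ equals $\xi(p,i]v_{p/n}$ if $i-p\le q-i$, and equals $-\xi(i,q]v_{q/n}$ if $q-i\le i-p$.*

*(iii) Let $p'=p+j$ with $0<j\le2(i-p')$, let $m=i-p$, and put $R=\omega(p,p']/m+j\omega(p,i]/m^2$. Then*
$$|\phi(p,i]-\phi(p',i]|\le CR,\qquad|x(p,i,q)-x(p',i,q)|\le CR+Cj\omega(p,q]/(q-p)^2.$$
*The mirror bounds hold when a right endpoint is moved.*

**Proof of Lemma A.1.** Summation by parts gives $|N(p,q]|\le C(q-p)\omega(p,q]$, and hence (i).

For (ii), suppose $i-p\le q-i$. By (A.1) and (i), $\phi(p,i]=\xi(p,i]v_{p/n}+O(\omega(p,q]/n)$. By (A.2),
$$x(p,i,q)-\phi(p,i]=-\frac{i-p}{q-p}\{\phi(p,i]+\phi(i,q]\},$$
and (i) bounds this as required. The other case is symmetric.

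For (iii), note that $m-j\ge m/3$ and
$$N(p,i]-N(p',i]=\sum_{p<t\le p'}\Big(t-\frac{p+i+1}2\Big)u_t+\frac j2\sum_{p'<t\le i}u_t=O(m^2R).$$
The factor $1/(m^2-1)$ changes by $O(j/m^3)$. In (A.1), the vector $v$ changes by $O(j/n)$, and the last term by at most $\omega(p,p']/n$. This proves the first bound. The weights in (A.2) change by at most $3j(q-i)/(q-p)^2$, which together with (i) gives the second. ∎

**Lemma A.2.** *Let $U=\sum_{d\le m<H}\xi_m^2$, where $H\ge d$ and $\xi_m$ is either $\xi(k,k+m]$ throughout or $\xi(k-m,k]$ throughout. Then $\mathbb EU+\operatorname{Var}U\le C\log(1+H/d)$. If $H/d\to\infty$, then $U/\log(H/d)\to12$ in probability.*

**Proof of Lemma A.2.** The invariance principle and (A.4) give $m\mathbb E\xi_m^2\to\mathbb E\,\Xi(1)^2=12$. Let $N_m=(m^2-1)\xi_m/12$. For $m\le m'$, summability of covariances and cumulants gives
$$|\operatorname{Cov}(N_m,N_{m'})|\le Cm^2m',\qquad|\operatorname{cum}(N_m,N_m,N_{m'},N_{m'})|\le Cm^3m'^2.$$
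Hence $|\operatorname{Cov}(\xi_m^2,\xi_{m'}^2)|\le C/m'^2$. Sum over $m\le m'$ and apply Chebyshev's inequality. ∎

**Lemma A.3.** *Assume $H_0$ and $d/n\to0$. With $k^*=k\wedge(n-k)$, put*
$$\overline V(k)=12\ell(v_0^{\otimes2}+v_1^{\otimes2})+W_k(k^*/2)\,v_{k/n}^{\otimes2}.$$
*Then $a^\top V_n(k)a/a^\top\overline V(k)a\to1$ in probability, uniformly over unit vectors $a$ and $2d\le k\le n-2d$.*

**Proof of Lemma A.3.** Let $\mathcal R=\max_{d\le m\le n}m^{-1/2}\{\omega(0,m]+\omega(n-m,n]\}$. Summing (A.4) over dyadic ranges gives $\mathbb E\mathcal R^4\le C\ell$, so $\mathcal R=o_p(\sqrt\ell)$. By symmetry, take $k\le n/2$. Modify the vectors whose outer products form $V_n(k)$ as follows.

1. For $i<3k/2$, use the approximations in Lemma A.1(ii). Each error is at most $C\mathcal R/\sqrt k$.
2. For $i\ge3k/2$, replace $x(k,i,n)$ by $x(0,i,n)$. By Lemma A.1(iii), the error is at most $C\mathcal R\sqrt k/i$.
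3. Add the vectors $x(0,i,n)$ for $k/2<i<3k/2$. Each has length at most $C\mathcal R/\sqrt k$.
4. Approximate every $x(0,i,n)$ by Lemma A.1(ii). Each error is at most $C\mathcal R/\sqrt n$.

The changes have total squared length at most $C\mathcal R^2$. By the triangle inequality, $(a^\top V_n(k)a)^{1/2}$ changes by at most $C\mathcal R$. The resulting matrix is
$$\sum_{d\le m\le n/2}\xi(0,m]^2\,v_0^{\otimes2}+\sum_{d\le m<n/2}\xi(n-m,n]^2\,v_1^{\otimes2}+W_k(k/2)\,v_{k/n}^{\otimes2}.$$
The two sums do not depend on $k$, and each is $12\ell+o_p(\ell)$ by Lemma A.2. Since $a^\top\overline V(k)a\ge c\ell$, the lemma follows. ∎

**Lemma A.4.** *Suppose $\ell':=\log(H/d)\to\infty$. For each fixed $c_0>0$,*
$$\min_{1\le k\le c_0H}W_k(H)/\ell'\to8\quad\text{in probability}.$$

**Proof of Lemma A.4.** Put $d'=\max(d,\lceil\log^2H\rceil)$ and $r_0=d'\lceil\ell'\rceil$. Then $r_0\to\infty$ and $\log(r_0/d)=o(\ell')$. Fix an integer $K\ge2$. Norms $\|\cdot\|$ and distances refer to $L^2[1,K]$, and $\mathcal E=\operatorname{span}(s^{-1},s^{-2})$.

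The *blocks* of radius $r$ around $k$ are $(k+r,k+Kr]$ and $(k-Kr,k-r]$. For a block $J$ and a sequence $z$, let $S_J^z(s)$, $1\le s\le K$, be $r^{-1/2}$ times the sum of the $r(s-1)$ terms in $J$ nearest to $k$, interpolated linearly. Set
$$\Xi_J^z(s)=\frac{12}{s^2}\int_1^s\Big(y-\frac s2\Big)dS_J^z(y),\qquad\Psi_J^z(s)=\frac{6S_J^z(s)}{s^2}.$$
Let $\Xi^\circ$ be defined like $\Xi_J^z$, with $B$ in place of $S_J^z$. For $z=u$ or $z=u^J$, the invariance principle and (A.3) give
$$(S_J^z,\Xi_J^z)\Rightarrow(B-B(1),\Xi^\circ)\quad\text{as }r\to\infty.\tag{A.14}$$
The laws do not depend on $k$, so this convergence is uniform over all blocks with $r\ge r_0$.

*Lower bound.* Let $r_l=r_0(2K)^l$, and let $L$ be the largest integer with $r_L\le H$. Then $L\log(2K)\sim\ell'$. Around a point $k_0\in d'\mathbb Z$, take the $2L$ blocks with radii $r_0,\dots,r_{L-1}$. Put
$$\zeta_J=\min_{|\theta|\le1/\ell'}\operatorname{dist}(\Xi_J^u+\theta\Psi_J^u,\mathcal E).$$
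We first show that, with a deterministic $o(1)$,
$$\sum_J\zeta_J^2\le\{1+o(1)\}\min_{|k-k_0|\le d'}W_k(H).\tag{A.15}$$
Let $k=k_0+j$. The function $N(m)=\int_0^m(y-m/2)u_{k+\lceil y\rceil}dy$ is linear between integers and equals $N(k,k+m]$ at integers. For the right block of radius $r$, a change of variables shows that $12r^{-3/2}s^{-2}N(rs-j)$ differs from $\Xi_J^u-(j/r)\Psi_J^u$ by an element of $\mathcal E$. Since $|j|/r\le1/\ell'$, convexity of $N^2$ between integers yields
$$\zeta_J^2\le144\int_{r-j}^{Kr-j}\frac{N(m)^2}{(m+j)^4}\,dm\le\{1+o(1)\}\sum_{m=r-j}^{Kr-j}\xi(k,k+m]^2.$$
For different radii, these ranges of $m$ are disjoint and lie in $[d,H)$. Left blocks are symmetric, so (A.15) follows.

Under Assumption 2.1(i), write $u=z+w$ on $J$, with $z=u^J$. Then $w$ is a function of the innovations before $J$, and $z$ is independent of them. Moreover,
$$\zeta_J\ge\operatorname{dist}(\Xi_J^z,\mathcal A)-\|\Psi_J^z\|/\ell',\qquad\mathcal A=-\Xi_J^w+\mathbb R\Psi_J^w+\mathcal E.$$
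The functions $f\mapsto\exp\{-\operatorname{dist}(f,\mathcal A)^2/4\}$ are bounded and Lipschitz uniformly in $\mathcal A$, and weak convergence is uniform over such a class. By (A.14) and Lemma A.5(i), for large $H$,
$$\mathbb E\big(e^{-\zeta_J^2/4}\mid e_s,\ s<\min J\big)\le28K^{-3/2}.$$
Conditioning on the blocks in time order gives
$$\mathbb E\exp\Big(-\sum_J\zeta_J^2/4\Big)\le(28K^{-3/2})^{2L}.\tag{A.16}$$

Under Assumption 2.1(ii), first replace every $u_t$ by $\mathbb E(u_t\mid e_{t-d'},\dots,e_t)$. The expected total absolute change over the relevant times is $O(H\chi^{d'})\to0$. So all $W_k(H)^{1/2}$ change by $o_p(1)$ uniformly, and (A.14) is preserved. The blocks are more than $d'$ apart and are now independent. The preceding bound with $w=0$ again gives (A.16).

There are $O(e^{\ell'})$ relevant points $k_0$. By Markov's inequality, the probability that $\sum_J\zeta_J^2\le a\ell'$ at one of them is at most
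$$\exp\Big[\ell'\Big\{1+\frac a4-\frac{3\log K-2\log28}{\log(2K)}+o(1)\Big\}\Big].$$
For $a<8$, this tends to zero if $K$ is large enough. With (A.15), this proves the lower bound.

*Upper bound.* Fix $a>4$, and take $\varrho$ and a large $K$ as in Lemma A.5(ii). Now let $r_l=r_0K^l$, and let $L$ be the largest integer with $r_L\le H/\ell'$. Let $\mathcal G$ be the set of multiples of $r_0$ in $[1,c_0H]$, so that $|\mathcal G|\ge c\ell'K^L$.

For a right block $J$ of radius $r$ around $k$, let $Q_J=\sum_{r<m\le Kr}\xi(k,k+m]^2$, computed from the sequence $u^J1_J$. Define $Q_J$ symmetrically for left blocks. Put
$$A_J=\Big\{Q_J<a\log K,\ \ \sup_s|S_J^{u^J}(s)|<\sqrt K\Big\}.$$
This event depends only on the innovations in $J$. Up to a factor $1+o(1)$, $Q_J$ is a Riemann sum for $\|\Xi_J^{u^J}\|^2$. So (A.14) and Lemma A.5(ii) give $\mathbb P(A_J)\ge K^{-(1-\varrho)/2}$ for large $H$.

Let $A(k)$ be the intersection of the $A_J$ over the $2L$ blocks with radii $r_0,\dots,r_{L-1}$ around $k$. Its probability $\pi$ does not depend on $k$. Let $\mathcal N$ count the $k\in\mathcal G$ for which $A(k)$ occurs.

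Suppose $r_l\le|k-k'|<r_{l+1}$, with $0\le l\le L$. Keep the blocks of both points with index at most $l-2$, and the blocks of $k$ with index at least $l+2$. These blocks are disjoint, and at most $2(L-l+4)$ blocks have been omitted. Hence
$$\mathbb P\{A(k)\cap A(k')\}\le\pi^2K^{(1-\varrho)(L-l+4)}.$$
If $|k-k'|\ge r_{L+1}$, the two events are independent. Therefore
$$\frac{\operatorname{Var}\mathcal N}{(\mathbb E\mathcal N)^2}\le\frac1{|\mathcal G|}\Big\{K^{(1-\varrho)L}+\sum_{l=0}^L2K^{l+1}K^{(1-\varrho)(L-l+4)}\Big\}\le\frac{C_K}{\ell'},$$
and $\mathcal N/\mathbb E\mathcal N\to1$ in probability.

It remains to bound $W_k(H)$ on $A(k)$. Write $W[z]$ for $W_k(H)$ computed from a sequence $z$; its square root is a seminorm. Partition $\mathbb Z$ into *cells*: the $2L$ blocks, the interval $(k-r_0,k+r_0]$, and two half-lines. Decompose $u=z^\circ+z'+w$ as follows. On each block $J$, $z^\circ=u^J$ and $z'=0$. On each of the other three cells $J$, $z'=u^J$ and $z^\circ=0$.

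On $A(k)$, the partial sums of $z^\circ$ within distance $r_l$ of $k$ are at most $C\sqrt{r_l}$, with $C$ independent of $K$. These terms contribute at most $C\sqrt{r_l}/m$ to $\xi$ at scale $m>r_l$, and the squares of these contributions sum to at most $C$. Hence
$$W[z^\circ]\le2L\big(\sqrt{a\log K}+C\big)^2+C\quad\text{on }A(k).\tag{A.17}$$
The sequence $z'$ is independent of $A(k)$. By (A.3) and (A.4),
$$\mathbb EW[z']\le C\{1+\log(r_0/d)+\log(H/r_L)\}=o(\ell').$$

Given $A(k)$, the innovations in different cells remain independent, and the law in each cell has density at most $K^{1/2}$ with respect to its original law. Write $\|\cdot\|_*$ for the conditional $L^2$ norm. In case (i), $\|\Delta_{t,j}\|_*\le K^{1/4}|c_j|$. In case (ii), $\Delta_{t,j}$ involves at most $2+j/r_0$ cells, so for large $H$,
$$\|\Delta_{t,j}\|_*\le CK^{(2+j/r_0)/4}\chi^j\le C_K\chi^{j/2}.$$
As in (A.3), $\sum_{t\in J}\|w_t\|_*\le C_K$ for every cell $J$. The interval $(k-m,k+m]$ meets $O(\log m)$ cells, and so
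$$\mathbb E\{W[w]\mid A(k)\}\le C_K\sum_{m\ge2}m^{-2}\log^2m=O(1).$$

Fix $\varepsilon>0$. By the conditional Markov inequality, the expected number of $k\in\mathcal G$ for which $A(k)$ occurs and $W[z'+w]>\varepsilon\ell'$ is $o(\mathbb E\mathcal N)$. With probability tending to one, some $k\in\mathcal G$ therefore satisfies both (A.17) and $W[z'+w]\le\varepsilon\ell'$. Since $L\log K\le\ell'$, this $k$ has
$$\{W_k(H)/\ell'\}^{1/2}\le\sqrt{2a}+C/\sqrt{\log K}+\sqrt\varepsilon+o(1).$$
Let $\varepsilon\downarrow0$, then $K\to\infty$, and finally $a\downarrow4$. ∎

**Lemma A.5.** *Use the notation of the preceding proof.*

*(i) If $\mathcal A$ is an affine subspace of $L^2[1,K]$ of dimension at most three with $\mathcal A+\mathcal E=\mathcal A$, then*
$$\mathbb E\exp\{-\operatorname{dist}(\Xi^\circ,\mathcal A)^2/4\}\le27K^{-3/2}.$$

*(ii) For each $a>4$ there is $\varrho\in(0,1)$ such that, for all large $K$,*
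$$\mathbb P\Big\{\|\Xi^\circ\|^2<a\log K,\ \sup_{1\le s\le K}|B(s)-B(1)|<\sqrt K\Big\}\ge2K^{-(1-\varrho)/2}.$$

**Proof of Lemma A.5.** We use two facts about a centred Gaussian measure. Translating a symmetric convex set cannot increase its measure (Anderson, 1955). The intersection of two symmetric convex sets has measure at least the product of their measures (Royen, 2014). Both extend to path space by finite-dimensional approximation.

Let $T=\log K$. The process $X_t=e^{t/2}\Xi(e^t)/\sqrt{12}$ is a stationary Ornstein–Uhlenbeck process with covariance $e^{-3|t|/2}$, and $\|\Xi\|^2=12\int_0^TX_t^2dt$. Let $\mathbb P_\theta$ be the stationary law of
$$dX_t=-\frac3{2\theta}X_t\,dt+\sqrt3\,dB'_t,$$
where $B'$ is a Brownian motion. Under this law $X_t$ has variance $\theta$, and $\mathbb P_1$ is the original law. Girsanov's theorem and Itô's formula give
$$\frac{d\mathbb P_\theta}{d\mathbb P_1}=\theta^{-1/2}\exp\Big\{\frac{1-\theta}{4\theta}(3T-X_0^2-X_T^2)-\frac{3(1-\theta^2)}{8\theta^2}\int_0^TX_t^2dt\Big\}.\tag{A.18}$$
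On $[1,K]$, the difference $\Xi-\Xi^\circ$ lies in $\mathcal E$ and is independent of $\Xi^\circ$.

(i) Take $\theta=1/3$ in (A.18). The Cauchy–Schwarz inequality gives
$$\mathbb Ee^{-\|\Xi\|^2/4}=3^{-1/2}K^{-3/2}\,\mathbb E_{1/3}e^{(X_0^2+X_T^2)/2}\le K^{-3/2}.$$
Let $\Pi$ be the orthogonal projection onto the complement of the direction space of $\mathcal A$. Then $\operatorname{dist}(\Xi^\circ,\mathcal A)=\|\Pi\Xi-f\|$ for a fixed $f$, and by Anderson's inequality it suffices to treat $f=0$.

Let $\lambda_i$ and $\lambda_i'$ be the decreasing covariance eigenvalues of $\Xi$ and $\Pi\Xi$. Interlacing gives $\lambda_i'\ge\lambda_{i+3}$, and $\lambda_1\le12\int_{\mathbb R}e^{-3|t|/2}dt=16$. Hence
$$\mathbb Ee^{-\|\Pi\Xi\|^2/4}=\prod_i(1+\lambda_i'/2)^{-1/2}\le9^{3/2}\,\mathbb Ee^{-\|\Xi\|^2/4}\le27K^{-3/2}.$$

(ii) Choose $\theta\in(1/3,1)$ with $12\theta<a$. Under $\mathbb P_\theta$, the ergodic theorem and (A.18) give, in probability,
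$$\frac1T\int_0^TX_t^2dt\to\theta,\qquad\frac1T\log\frac{d\mathbb P_\theta}{d\mathbb P_1}\to\varsigma:=\frac{3(1-\theta)^2}{8\theta}<\frac12.$$
Thus $\mathbb P(\|\Xi\|^2<aT)\ge K^{-\varsigma-o(1)}$. By Anderson's inequality, the same lower bound holds for $\Xi^\circ$. The event concerning $B$ has probability at least $\mathbb P(\sup_{[0,1]}|B|<1)>0$. Royen's inequality completes the proof, for any $\varrho\in(0,1-2\varsigma)$. ∎
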